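# Exploration-Free RL Beyond the Base Model's Pass Rate: Binary Rewards and Realizable Autoregressive Log-Linear Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for fine-tuning language models without explicit exploration, such as the main guarantee for $A^\star$-PO, deteriorate as the base model's pass rate falls. We show that for binary rewards this dependence can be removed. We study autoregressive log-linear policies with $d$ weights and response length $H$. We assume that the KL-regularized optimal policy lies in the class, up to an inverse-polynomial logit error, with weights of norm at most $B$. Our algorithm, Cut-PO, produces one response per prompt by greedy or low-temperature decoding, uses no bonuses or resets, and runs in randomized polynomial time. On any prompt sequence, it fails at most $O(d\log(dHB/\varepsilon))$ times on prompts that the optimal policy solves with probability at least $\varepsilon$. This holds even when the pass rate is exponentially small in $H$, and it is optimal up to the logarithm. The guarantee concerns reward and does not bound the KL divergence to the base model.

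The result cannot extend to general rewards in $[0,1]$. There, on some exactly realizable instances with known optimal value, every learner that samples from the class needs $2^{\Omega(H)}$ generations, even if it may overwrite a small constant fraction of the tokens in each one.

## 1 Introduction

Reinforcement learning (RL) with verifiable rewards trains a language model on its own generations, each marked right or wrong. Experiments suggest that such training seldom solves problems which the base model cannot solve in many attempts (Yue et al., 2025).

Brantley et al. (2025) build this limit into the analysis of $A^\star$-PO. Their main theorem shows that on-policy regression needs no explicit exploration under two key conditions: the optimal policy is realizable, and the base model solves every prompt with probability at least $v_{\mathsf{ref}}$. For weak regularization, the cost is polynomial in $1/v_{\mathsf{ref}}$. Mousavi-Hosseini and Erdogdu (2026) prove that such a dependence is unavoidable under a margin assumption. Foster et al. (2025) avoid it for realizable autoregressive policies by deliberately resetting to uncertain prefixes. This leaves a basic question: ***if the optimal policy is realizable, can a model that only samples its own current policy efficiently learn problems that the base model essentially never solves?***

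For autoregressive log-linear policies and binary rewards, we prove that it can. A wrong answer has the smallest possible optimal value, namely zero. Once a response has reached a dead end, no alternative token can be worse than the one chosen. A greedy policy, however, believes that no alternative is better. At a suitably chosen position, this disagreement is a linear constraint that cuts the set of plausible weights near its center. Our algorithm, Cut-PO, makes this cut after a failure. **It needs one generation per prompt and makes $\widetilde O(d)$ mistakes in total on prompts that the optimal policy can solve, with no assumption on the pass rate** (Theorem 1).

Two further results complete the picture. With exact optimal values, a generic regularization coefficient and an inefficient oracle, the $A^\star$-PO loss itself learns the optimal policy with cumulative error at most $d$ (Theorem 2). Both positive results fail for general graded rewards. **With partial credit, realizability no longer lets on-policy learning substantially outrun repeated sampling from the base model**, even with unlimited computation and edits to a small constant fraction of tokens (Theorem 3).

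## 2 Preliminary

A response to a prompt $x$ is a sequence $y\in\mathcal A^H$ over a finite vocabulary $\mathcal A$. Its prefixes are $s_1=x$ and $s_{h+1}=s_hy_h$. The reference policy $\pi_{\mathsf{ref}}$ gives every token positive probability. Except in Theorem 3, the reward $r(x,y)$ is deterministic and binary.

For $\beta\in(0,1]$, let $\pi^\star$ maximize $\mathbb E_\pi[r]-\beta\,\mathsf{KL}(\pi\Vert\pi_{\mathsf{ref}})$ on every prompt. Define

$$L(s)=\ln \mathbb E_{\pi_{\mathsf{ref}}}\big[e^{r/\beta}\mid s\big].$$

The optimal value is $V^\star(x)=\beta L(x)$, and

$$e^{L(s)}=\mathbb E_{a\sim\pi_{\mathsf{ref}}(\cdot|s)}\,e^{L(sa)},\qquad \pi^\star(a|s)=\pi_{\mathsf{ref}}(a|s)\,e^{L(sa)-L(s)}. \tag{1}$$

Let $p(s)$ be the probability that $\pi_{\mathsf{ref}}$ completes $s$ correctly, so $p(x)$ is the pass rate. Then $e^{L(s)}=1+(e^{1/\beta}-1)p(s)$. In particular, **$L$ is nonnegative everywhere and vanishes on wrong responses**. The success probability $q^\star(x)$ of $\pi^\star$ satisfies

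$$q^\star(x)=\frac{e^{1/\beta}}{e^{1/\beta}-1}\big(1-e^{-L(x)}\big)\le 2L(x). \tag{2}$$

We work with autoregressive log-linear policies

$$\pi_\theta(a|s)\propto\pi_{\mathsf{ref}}(a|s)\exp\langle\theta,\phi(s,a)\rangle,\qquad \theta\in\mathbb R^d,\quad \|\phi(s,a)\|_2\le1 .$$

The weights are shared across positions and prompts. At each prefix it generates, the learner can read $\phi(s,a)$ and $\pi_{\mathsf{ref}}(a|s)$ for all tokens $a$. We write $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$.

## 3 Algorithm

Cut-PO maintains a convex body $K$ of plausible weights. Let $\mu$ and $C$ be the mean and covariance of the uniform distribution on $K$. A *summary* of $K$ is a pair $(c,\Sigma)$ with

$$\|c-\mu\|_{C^{-1}}\le \tfrac1{10},\qquad C\preceq\Sigma\preceq4C .$$

A response is *$\rho$-greedy for $c$* if $\langle c,\phi(s_h,y_h)\rangle\ge\max_a\langle c,\phi(s_h,a)\rangle-\rho$ at every position $h$.

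---

**Algorithm 1. Cut-PO: Policy Optimization by Cutting at Dead Ends**

**Require:** norm bound $B\ge1$ and accuracy $\varepsilon\in(0,1/2]$. Set $\tau=\varepsilon/(240d^2H^3)$ and $\rho=\tau/(240H)$.

Let $K$ be the ball of radius $B+1$ about the origin, with summary $(c,\Sigma)$. For each prompt $x$:

1. Generate one response $y$ that is $\rho$-greedy for $c$. If $r(x,y)=1$, go to the next prompt.
2. Put $u_{h,a}=\phi(s_h,a)-\phi(s_h,y_h)$. Call position $h$ *wide* if $\max_a\|u_{h,a}\|_\Sigma\ge\tau$. If no position is wide, go to the next prompt.
3. Let $h$ be the last wide position, and let $v$ have the largest $\Sigma$-norm among the vectors
$$v_a=u_{h,a}+\sum_{i>h}\mathbb E_{b\sim\pi_{\mathsf{ref}}(\cdot|s_i)}\,u_{i,b},\qquad a\in\mathcal A .$$
4. Replace $K$ by $\{\theta\in K:\langle\theta-c,v\rangle\ge-\|v\|_\Sigma/20\}$, and compute a new summary.

---

Generation is driven by the current weights $c$. The matrix $\Sigma$ is used only after a failure, to decide where to assign blame.

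To understand step 3, suppose that the logits after position $h$ were known exactly and that decoding were exactly greedy. Then $L$ could not decrease along the suffix. Since $L$ ends at zero, the chosen token at position $h$ would be a dead end, so $\langle\theta^\star,u_{h,a}\rangle\ge0$ for the optimal weights $\theta^\star$. Greediness gives $\langle c,u_{h,a}\rangle\le0$.

In reality the later logits are only approximately known, and their errors can add up to more than $\tau$. The sum in $v_a$ cancels these errors to first order. It equals $-\nabla_\theta\ln\pi_\theta(y_{h+1:H}|s_{h+1})$ at $\theta=0$, the direction that makes the failed suffix less likely. The remaining error is quadratic in $\tau$. This is why the mistake bound depends only logarithmically on $H$.

## 4 Theory

The main message of this section is the following.

> **For realizable autoregressive log-linear policies with binary rewards, matching the reward of $\pi^\star$ requires neither explicit exploration nor a lower bound on the pass rate.**

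We make one assumption.

**Assumption 1 ($\zeta$-realizability).** There is $\theta^\star$ with $\|\theta^\star\|_2\le B$ such that, for all prefixes $s$ and tokens $a,a'$,

$$\big|\langle\theta^\star,\phi(s,a)-\phi(s,a')\rangle-\big(L(sa)-L(sa')\big)\big|\le\zeta .$$

By (1), the case $\zeta=0$ says exactly that $\pi^\star=\pi_{\theta^\star}$. This is the realizability assumption of Brantley et al. (2025), applied to our class.

**Theorem 1.** *Suppose rewards are binary and Assumption 1 holds with $\zeta\le\rho=\varepsilon/(57600\,d^2H^4)$. On any prompt sequence, even an adaptively chosen one, Algorithm 1 makes at most*

$$M=6d\ln\frac{B+1}{\rho}=O\Big(d\log\frac{dHB}{\varepsilon}\Big)$$

*cuts. It answers incorrectly in at most $M$ of the rounds whose prompt has $q^\star(x)\ge\varepsilon$.*

Apart from computing summaries, each round takes $O(H|\mathcal A|d^2)$ arithmetic operations. At most $M+1$ summaries are needed. Each is for a ball intersected with at most $M$ halfspaces, and this body contains a ball of radius $\rho$. Random-walk sampling computes all of them with probability $1-\delta$ in time $\mathrm{poly}(d,M,\log(1/\delta))$ (Bertsimas and Vempala, 2004; Lovász and Vempala, 2007).

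Step 1 can also be implemented by ordinary sampling from a policy in the class.

**Corollary 1.** *Let $T\ge2$ and $\varepsilon=1/T$. Assume the conditions of Theorem 1, and that $\pi_{\mathsf{ref}}(a|s)\ge\pi_{\min}$ everywhere. In round $t$, sample the response from $\pi_t=\pi_{\alpha c}$ with $\alpha=\rho^{-1}\ln(HT^2/\pi_{\min})$, and compute summaries with $\delta=1/T$. For i.i.d. prompts,*

$$\mathbb E_{x,y\sim\pi^\star}\,r(x,y)-\frac1T\sum_{t=1}^T\mathbb E\big[\mathbb E_{x,y\sim\pi_t}\,r(x,y)\big]\le\frac{M+3}{T}=O\Big(\frac{d\log(dHBT)}{T}\Big).$$

This is the reward gap studied for $A^\star$-PO. For log-linear policies over whole responses, Brantley et al. (2025) obtain a $T^{-1/8}$ rate plus a term that grows with $\min\{e^{1/\beta},1/v_{\mathsf{ref}}\}$. They also obtain a $T^{-1/2}$ rate when the Fisher matrix stays well conditioned during training. Our guarantee improves on these in three ways.

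- **No pass-rate or conditioning assumption.** There is also no offline value-estimation stage.
- **Autoregressive policies.** The algorithm never normalizes over whole responses. The bound is logarithmic in $H$ and independent of the vocabulary size, and $\beta$ enters only through $\log B$.
- **A fast rate without an optimization oracle.** The rate is $\widetilde O(d/T)$ and the running time is polynomial.

The linear dependence on $d$ is necessary.

**Proposition 1.** *Let $2\le d\le2^H$. There are single-prompt instances with binary rewards, $\zeta=0$, $B=H\sqrt d$, pass rate $2^{-H}$ and $q^\star\ge1/2$, such that every learner makes at least $(d-1)/2$ expected mistakes on one of them.*

**Case study: the $A^\star$-PO loss.** Theorem 1 matches the reward of $\pi^\star$ but need not recover its distribution. Statistically, that too is possible on-policy. Given $V^\star$, let $\Pi_{\mathsf{bin}}$ consist of the policies $\pi_\theta$ whose implied reward

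$$\beta\ln\frac{\pi_\theta(y|x)}{\pi_{\mathsf{ref}}(y|x)}+V^\star(x)$$

always lies in $\{0,1\}$. In round $t$, choose any $\pi_t\in\Pi_{\mathsf{bin}}$ minimizing

$$\sum_{i<t}\Big(\beta\ln\frac{\pi(y_i|x_i)}{\pi_{\mathsf{ref}}(y_i|x_i)}-\big(r(x_i,y_i)-V^\star(x_i)\big)\Big)^2,$$

and sample $y_t\sim\pi_t(\cdot|x_t)$.

**Theorem 2.** *Fix a finite prompt set and $\pi_{\mathsf{ref}}$. For all but countably many $\beta$, the following holds for every feature map and every binary reward satisfying Assumption 1 with $\zeta=0$. Given the exact $V^\star$, the procedure above satisfies, on any prompt sequence,*

$$\mathbb E\sum_{t\ge1}\mathsf{TV}\big(\pi_t(\cdot|x_t),\pi^\star(\cdot|x_t)\big)\le d .$$

We do not know how to implement this procedure efficiently.

**Graded rewards.** We now allow rewards in $[0,1]$. A *$k$-edit learner* knows the features, $\pi_{\mathsf{ref}}$, $\beta$, $V^\star$ and the family of possible rewards, and it has unlimited computation. Before each generation it chooses any $\theta\in\mathbb R^d$. Tokens are drawn from $\pi_\theta$, and the learner may replace up to $k$ of them as they appear. It then sees the exact reward. At the end it outputs any distribution over responses.

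The case $k=0$ already includes the samplers in Corollary 1 and Theorem 2, as well as every method that explores by changing the weights.

**Theorem 3.** *Let $n$ be sufficiently large and $H=8000n$. There is a single-prompt problem with uniform $\pi_{\mathsf{ref}}$, $d=O(H^2)$ and $|\mathcal A|,B,1/\beta\le\mathrm{poly}(H)$, together with $2^n$ reward functions with values in $[0,1]$, such that:*

1. *Each reward satisfies Assumption 1 with $\zeta=0$, and all have the same $V^\star$.*
2. *For each, $\pi_{\mathsf{ref}}$ obtains reward at least $V^\star$ with probability at least $2^{-n-1}$.*
3. *Every $n$-edit learner using at most $2^n/(800n)$ generations has, on one of these rewards, an output whose expected reward is at least $1/50$ below that of $\pi^\star$.*

On these instances, such a learner saves at most a factor $O(H)$ over repeatedly sampling the base model. The proofs are in Appendices A–C.

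## 5 Related Work

**RL for LLM reasoning.** Our setting, reward metric and regression loss come from Brantley et al. (2025). Mousavi-Hosseini and Erdogdu (2026) prove a base-model barrier for linear autoregressive models with binary rewards. Their margin condition constrains only correct prefixes. Realizability of $\pi^\star$ also constrains wrong prefixes, which is the information that Cut-PO uses. Huang et al. (2026) show that policy gradient can be slow even with good initial coverage. Zhu et al. (2025) observe empirically that training on failures alone can be effective.

**Exploration in RL.** Xie et al. (2024) remove coverage assumptions by optimism, using a nonconvex objective. The closest work to ours is Foster et al. (2025). Their multi-turn algorithm learns realizable autoregressive policies in polynomial time without response-level coverage, using resets to uncertain prefixes. It handles general rewards and the regularized objective, which Theorem 1 does not. Theorem 1 instead needs no resets or deliberate exploration and has a nearly optimal mistake bound.

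For deterministic systems with linear optimal values, Wen and Van Roy (2013) use optimism and Du et al. (2020) use recursive exploration. The idea of learning at the last uncertain position comes from this line of work.

**Lower bounds.** Foster et al. (2025) show that, with response-level features, exploration restricted to the policy class is computationally hard under a complexity assumption. Theorem 3 is information-theoretic and permits unbounded weights and token edits. Rege (2026) separates reset from no-reset access to a generator, whereas our reference policy is fully known. Setlur et al. (2026) give an on-policy lower bound based on a hidden correct string. Our instances are realizable in polynomial dimension.

**Cutting planes.** The volume argument is the center-of-gravity method in the form given by Bertsimas and Vempala (2004). Gollapudi et al. (2021) act greedily from a central point in contextual recommendation, where the feedback reveals a best action. Our contribution is to extract a valid cut from a single failure bit for an entire response.

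## 6 Conclusion

For autoregressive log-linear policies with binary rewards, realizability lets one on-policy generation per prompt overcome an exponentially small pass rate. With graded rewards, it does not.

The results have limits. Realizability is strong, since it forces the learned logits of dead-end tokens nearly to tie. Cut-PO needs at least quadratic memory in $d$, samples with weights of larger norm than $\theta^\star$, and does not control KL divergence. Whether a first-order update can achieve a similar guarantee remains open.

## Appendix A. Proof of Theorem 1

We use two facts about a convex body $K\subset\mathbb R^d$ with mean $\mu$ and covariance $C$.

- Every $\theta\in K$ satisfies $\|\theta-\mu\|_{C^{-1}}\le d+1$ (Kannan et al., 1995).
- For $v\ne0$ and $t\ge0$, at least a fraction $1/e-t$ of $K$ satisfies $\langle\theta-\mu,v\rangle<-t\|v\|_C$. This is the robust form of Grünbaum's inequality (Bertsimas and Vempala, 2004).

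For a summary $(c,\Sigma)$, the first fact gives

$$|\langle\theta-c,u\rangle|\le3d\,\|u\|_\Sigma\qquad\text{for all }\theta\in K,\ u\in\mathbb R^d. \tag{3}$$

We show by induction that $K$ always contains the ball of radius $\rho$ about $\theta^\star$. This holds initially. Consider a failed round at whose start it holds, and put

$$\Delta_{i,a}=L(s_ia)-L(s_{i+1}).$$

Assumption 1, greediness and (1) give, respectively,

$$|\Delta_{i,a}-\langle\theta^\star,u_{i,a}\rangle|\le\rho,\qquad\langle c,u_{i,a}\rangle\le\rho,\qquad L(s_i)-L(s_{i+1})=\ln\mathbb E_{a\sim\pi_{\mathsf{ref}}(\cdot|s_i)}e^{\Delta_{i,a}}. \tag{4}$$

Because the response is wrong, $L(s_{H+1})=0$.

**Step 1: values after the last wide position are small.** Let $h$ be the last wide position, with $h=0$ if there is none. Put $\kappa=4d\tau$. For $i>h$, (3) and (4) give

$$\Delta_{i,a}\le\langle c,u_{i,a}\rangle+3d\tau+\rho\le\kappa .$$

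Hence $L(s_i)\le L(s_{i+1})+\kappa$, and so $L(s_i)\le(H+1-i)\kappa$. Since $L\ge0$, we also have $\Delta_{i,a}\ge-L(s_{i+1})$. Therefore

$$-(H-i)\kappa\le\Delta_{i,a}\le\kappa\qquad\text{for all }i>h\text{ and all }a. \tag{5}$$

If $h=0$, then (2) gives $q^\star(x)\le2H\kappa<\varepsilon$. Thus every failure on a prompt with $q^\star(x)\ge\varepsilon$ causes a cut.

**Step 2: the cut preserves the ball about $\theta^\star$.** Suppose $h\ge1$. By (5), for each $i>h$ the values $\Delta_{i,a}$ lie in an interval of length at most $H\kappa$. Hoeffding's lemma and (4) yield

$$L(s_i)-L(s_{i+1})\le\mathbb E_{b}\,\Delta_{i,b}+\frac{H^2\kappa^2}{8}\le\langle\theta^\star,\mathbb E_b\,u_{i,b}\rangle+\rho+2d^2H^2\tau^2,$$

where $b\sim\pi_{\mathsf{ref}}(\cdot|s_i)$. Sum over $i>h$ and add $\Delta_{h,a}$. For every token $a$, this gives

$$0\le L(s_ha)\le\langle\theta^\star,v_a\rangle+H\rho+2d^2H^3\tau^2\le\langle\theta^\star,v_a\rangle+H\rho+\frac{\tau}{120}.$$

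The vector $v_a$ has at most $H$ terms, so $\langle c,v_a\rangle\le H\rho$ and $\|v_a\|_2\le2H$. For every $\theta$ with $\|\theta-\theta^\star\|_2\le\rho$, it follows that

$$\langle\theta-c,v_a\rangle\ge-4H\rho-\frac{\tau}{120}=-\frac{\tau}{40}.$$

Now $v_a-v_{y_h}=u_{h,a}$, and position $h$ is wide. By the triangle inequality, the selected vector has $\|v\|_\Sigma\ge\tau/2$. Hence $\langle\theta-c,v\rangle\ge-\|v\|_\Sigma/20$, which completes the induction.

**Step 3: each cut removes a constant fraction of the volume.** If $\langle\theta-\mu,v\rangle<-\|v\|_C/5$, then

$$\langle\theta-c,v\rangle<-\|v\|_C/10\le-\|v\|_\Sigma/20,$$

so $\theta$ is removed. Each cut therefore removes at least a fraction $1/e-1/5>1/6$ of $K$. After $m$ cuts, comparing volumes gives $\rho^d\le(5/6)^m(B+1)^d$. Thus $m\le M$. Together with Step 1, this proves the theorem. ∎

### A.1 Proof of Corollary 1

Under $\pi_{\alpha c}$, the tokens that are not $\rho$-greedy have total probability at most $e^{-\alpha\rho}/\pi_{\min}=1/(HT^2)$. So with probability at least $1-2/T$, all responses are $\rho$-greedy and all summaries are valid. On this event, Theorem 1 gives

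$$\sum_{t\le T}\big(q^\star(x_t)-r(x_t,y_t)\big)\le M+T\varepsilon=M+1 .$$

The sum is always at most $T$. Take expectations and divide by $T$. ∎

### A.2 Proof of Proposition 1

Take $\mathcal A=\{0,1\}$, uniform $\pi_{\mathsf{ref}}$ and $\beta=1/H$. Fix $d$ distinct responses, and let the $j$-th reward accept only the $j$-th response. Its function $L_j$ takes values in $[0,H]$. Define

$$\phi(s,a)=\frac{(L_1(sa),\dots,L_d(sa))}{H\sqrt d}.$$

The $j$-th reward is realized exactly by $H\sqrt d$ times the $j$-th basis vector. Its pass rate is $2^{-H}$, and $q^\star\ge1/2$ because $e^H2^{-H}\ge1$.

Let $j$ be uniformly random. A failure excludes at most one index, so the probability of a success within $t$ rounds is at most $t/d$. The expected number of failures is at least $\sum_{t=1}^d(1-t/d)=(d-1)/2$. ∎

## Appendix B. Proof of Theorem 2

**Step 1: the exceptional set.** There are finitely many binary reward functions $f$. Let $p^f$ be the pass-rate function of $f$, and for $\eta\in\mathbb R$ put

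$$Q^f_\eta(s)=\eta^{-1}\ln\big(1+(e^\eta-1)p^f(s)\big).$$

This is real-analytic in $\eta$, with $Q_0^f(s)=p^f(s)$. Form the matrix with rows indexed by $(s,a,a')$, columns indexed by $f$, and entries $Q^f_\eta(sa)-Q^f_\eta(sa')$.

Each minor of this matrix either vanishes identically or has only isolated zeros. Exclude every $\beta$ for which $1/\beta$ is a zero of a minor of the second kind. The excluded set is countable and does not depend on the features.

**Step 2: realizable rewards have low rank.** Let $\mathcal F$ be the set of implied rewards of policies in $\Pi_{\mathsf{bin}}$. It contains $r$. Each such policy is optimal for its implied reward $f$, with value $V^\star$. In particular, $p^f(x)=p(x)$ for all $f\in\mathcal F$.

At $\eta=1/\beta$, the columns indexed by $\mathcal F$ have rank at most $d$, by (1). By the choice of $\beta$, all their minors of order $d+1$ vanish identically. The rank is therefore at most $d$ at $\eta=0$ as well. Telescoping gives

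$$f(x,y)-p(x)=\sum_h\sum_a\pi_{\mathsf{ref}}(a|s_h)\big(p^f(s_hy_h)-p^f(s_ha)\big).$$

The right side is a linear combination of rows at $\eta=0$. Hence the vectors

$$w_{x,y}=\big(f(x,y)-r(x,y)\big)_{f\in\mathcal F}$$

span a space of dimension at most $d$.

**Step 3: counting errors.** Let $f_t$ be the implied reward of $\pi_t$. The loss of $\pi_t$ is $\sum_{i<t}(f_t(x_i,y_i)-r(x_i,y_i))^2$, and the minimum loss is zero. So the $f_t$-coordinate vanishes in every earlier $w_{x_i,y_i}$.

If $f_t(x_t,y_t)\ne r(x_t,y_t)$, then $w_{x_t,y_t}$ lies outside the span of the earlier vectors. This can happen at most $d$ times. Finally, $\pi_t$ and $\pi^\star$ agree on every response where $f_t=r$, so

$$\mathsf{TV}\big(\pi_t(\cdot|x_t),\pi^\star(\cdot|x_t)\big)\le\Pr_{y\sim\pi_t(\cdot|x_t)}\big[f_t(x_t,y)\ne r(x_t,y)\big].$$

Sum over $t$ and take expectations. ∎

## Appendix C. Proof of Theorem 3

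We construct features with two properties. First, every softmax normalizer is the same for all but at most one candidate optimal policy. Second, whatever weights the learner uses, the features of its response almost always sum to zero. Such a response has the same likelihood, and hence the same reward, under nearly all candidates.

**Notation.** Index the $d=n(n+1)/2$ coordinates by the edges of the complete graph on $\{0,\dots,n\}$. Let $Z=\{z\in\{\pm1\}^{n+1}:z_0=1\}$. For $z\in Z$, put $\theta^z_{ij}=z_iz_j$ and $\pi_z=\pi_{\theta^z}$. For a vector $u$, write $u(z)=\langle\theta^z,u\rangle$. Note that $u(z)$ averages to zero over $Z$. Set

$$R=n^2,\qquad\Lambda=48R,\qquad D=n^{15}.$$

A *literal* is a signed standard basis vector. An *item* is a vector $\gamma(\ell_1+\dots+\ell_n)$, where the $\ell_i$ are literals, possibly repeated, and $0\le\gamma\le R/n$. Items have $\ell_1$-norm at most $R$. Any multiple $b\ell$ of a literal with $|b|\le R$ is an item.

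Each prefix will have a *menu*, which is a list of feature vectors. Only six menu sizes occur, each polynomial in $n$. Let $|\mathcal A|$ be their product, and assign equally many tokens to each entry. Then $\pi_\theta$ chooses an entry $u$ with probability proportional to $e^{\langle\theta,u\rangle}$.

All entries will have $\ell_1$-norm at most $8\Lambda$. Rescaling gives unit-norm features and $B=8\Lambda\sqrt d$. We work without this rescaling.

**Lemma 1.** *Let $N\in\{n,n+2\}$ and $\lambda\ge R$. Let $\ell_1,\dots,\ell_N$ be literals with sum $S$, and put $m(z)=|\{i:\ell_i(z)=-1\}|$. Suppose $|\psi(m)-1|\le e^{-R}$ for $m=1,\dots,N$. Then there is a list of $2N^2$ vectors $u$, each of the form $-\lambda\ell_i+\kappa S\pm b\ell_i$ with $0\le\kappa\le R/n$ and $0\le b\le R$, such that*

$$\sum_ue^{u(z)}=\Gamma_{\lambda,N}\,\psi(m(z))\qquad\text{whenever }m(z)\ge1,$$

*where $\Gamma_{\lambda,N}=4\sinh(\lambda)(2N^2)^{N/2}\ge e^\lambda$.*

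The proof is in Appendix C.1.

**Step 1: guards and payment menus.** A *guard* is a list $U$ of vectors for which $\sum_{u\in U}e^{u(z)}$ equals a constant $\Gamma_U\ge e^\Lambda$ for all but at most one $z$. We use two kinds.

- *Tree guard.* Let $F$ be a set of $n$ literals whose edges form a spanning tree. Exactly one $z_F\in Z$ makes all of them equal to $1$. Apply Lemma 1 to $F$ with $\lambda=\Lambda$ and $\psi=1$. The only exception is $z_F$. Each vector is $-\Lambda\ell$ plus two items, for some $\ell\in F$, and we say that it *targets* $\ell$.
- *Triangle guard.* Let $f,f_1,f_2$ be literals on the edges of a triangle, with $f_1(z)f_2(z)=f(z)$ for all $z$. Take the two vectors $-\Lambda f\pm\Lambda'(f_1+f_2)$, where $\cosh(2\Lambda')=e^{2\Lambda}$ and $0<\Lambda'\le2\Lambda$. Their exponentials sum to $2e^\Lambda$ whether $f(z)=1$ or $f(z)=-1$. Both vectors target the triangle.

Given a guard $U$ and an item $g=\gamma(\ell_1+\dots+\ell_n)$, apply Lemma 1 to the literals $\ell_1,\dots,\ell_n,\ell_1,-\ell_1$, with $N=n+2$, $\lambda=R$ and

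$$\psi(m)=1-\frac{D\,e^{-\gamma(N-2m)}}{\Gamma_U\Gamma_{R,N}} .$$

This is allowed because $|\psi-1|\le De^{2R-\Lambda}\le e^{-R}$. Here $m(z)\ge1$ for every $z$, and $g(z)=\gamma(N-2m(z))$. We obtain a list $W$ whose vectors are each a sum of three items.

The *payment menu* consists of $D$ copies of $-g$, called *passes*, and the vectors $u+w$ for $u\in U$ and $w\in W$, called *objections*. An objection has the same target as $u$. There are at most $5n^4$ objections. Except at the guard's exceptional point, the normalizer is

$$De^{-g(z)}+\Gamma_U\Gamma_{R,N}\,\psi(m(z))=\Gamma_U\Gamma_{R,N}. \tag{6}$$

**Step 2: the feature map.** The menus are determined by a machine that reads the prefix. It maintains a set $F$ of literals and a stack of items.

1. *Guess.* For $j=1,\dots,n$, the menu consists of $\Lambda\ell$ for the two literals $\ell$ on edge $\{0,j\}$. The chosen literals form $F$, and the tree guard of $F$ is installed.
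2. *Pay.* Offer the payment menu for the current guard and the top item $g$, taking $g=0$ if the stack is empty. After a pass, pop $g$ if it is present and continue paying. After an objection, discard its target, which is a literal of $F$ or the triangle, and go to repair.
3. *Repair.* At this point $F$ has two components. Offer $\Lambda f$ for all $2d$ literals $f$.
   - If the chosen $f$ joins the components, add it to $F$.
   - Otherwise its edge $\{i,j\}$ lies in one component. Let $k$ be the least vertex of the other component. Take literals $f_1,f_2$ on $\{i,k\}$ and $\{j,k\}$ with $f_1(z)f_2(z)=f(z)$, and offer the menu $(\pm8\Lambda f_1,\pm8\Lambda f_2,\pm\Lambda f)$. If the choice is $8\Lambda\ell$ with $\ell\in\{\pm f_1,\pm f_2\}$, add $\ell$ to $F$. If it is $\pm\Lambda f$, install the triangle guard of $(f,f_1,f_2)$.

   If a literal was added, install the tree guard of $F$. Then return to paying.

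Every chosen vector other than a pass is a sum of at most $384$ items, and the machine pushes these items onto the stack. Thus the stack always sums to the sum of the features chosen so far. The machine *halts* the first time the stack is empty after at least $H/2$ tokens. All later menus are $(0)$.

Call a response *tame* if the machine halts on it and it contains at most $3n$ objections. The features of a tame response sum to zero. The guess and repair menus consist of opposite pairs of scaled literals, so their normalizers do not depend on $z$. A tame response uses at most $3n+1$ tree guards. By (6), we conclude:

$$\text{if }y\text{ is tame, then }\pi_z(y)\text{ is the same for all but at most }3n+1\text{ points }z. \tag{7}$$

**Step 3: generations are tame with high probability.** Fix any $\theta\in\mathbb R^d$. Write $\omega=\|\theta\|_\infty$ and $\sigma=4\ln n$. Call a literal $\ell$ *good* if $\Lambda\langle\theta,\ell\rangle\ge\Lambda\omega/8-\sigma$. Call a triangle *good* if

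$$\Lambda\langle\theta,f\rangle\ge\Lambda\omega-\sigma\qquad\text{and}\qquad8\Lambda\max_{i=1,2}|\langle\theta,f_i\rangle|\le\Lambda\omega+\sigma .$$

A drawn token is a *slip* if it is an objection with a good target, or a repair token whose logit is more than $\sigma$ below the largest in its menu.

The logit of an objection to a good literal exceeds that of a pass by at most

$$-\Lambda\omega/8+\sigma+6R\omega=\sigma .$$

For a good triangle, the excess is at most

$$-\Lambda\omega+\sigma+\tfrac12(\Lambda\omega+\sigma)+4R\omega\le2\sigma .$$

So, given any history, the probability of a slip is at most

$$\max\{5n^4e^{2\sigma}/D,\ 2de^{-\sigma}\}\le2/n^2 .$$

The probability of $n$ or more slips in a generation is therefore at most $\binom Hn(2/n^2)^n\le2^{-n}$.

Suppose there are fewer than $n$ slips and at most $n$ edits. We claim that a repair containing no slip or edit installs a good literal or a good triangle. Its first token has $\Lambda\langle\theta,f\rangle\ge\Lambda\omega-\sigma$, so $f$ is good. If its second token is $8\Lambda\ell$, then $8\Lambda\langle\theta,\ell\rangle\ge\Lambda\omega-2\sigma$, so $\ell$ is good. If its second token is $\pm\Lambda f$, then every logit in that menu is at most $\Lambda\omega+\sigma$, so the triangle is good.

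Consequently, each objection satisfies at least one of the following:

- It is itself a slip or an edit.
- It discards one of the $n$ guessed literals.
- It discards an object installed by a repair containing a slip or an edit.

Each repair installs one object, and each installed object is discarded at most once. Hence there are at most $3n$ objections.

Each objection is followed by at most two repair tokens. So at most $10n$ tokens before halting are not passes, and at most $3840n$ items are pushed. If the machine never halted, each of the last $H/2=4000n$ tokens would either be a non-pass or pop an item. This is impossible, since $10n+3840n<4000n$. Thus every generation of an $n$-edit learner is tame with probability at least $1-2^{-n}$.

**Step 4: the rewards.** Put $\beta=1/(17\Lambda H)$ and

$$r_z(y)=\frac{16}{17}+\beta\ln\frac{\pi_z(y)}{\pi_{\mathsf{ref}}(y)} .$$

Each token's log-ratio is at least $-16\Lambda$. It is at most the logarithm of the menu size, which is at most $R$. Hence $r_z\in[0,1]$. The optimal policy for $r_z$ is $\pi_z$, and $V^\star=16/17$. This proves part 1.

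For part 2, consider the event that all guessed literals equal $1$ at $z$ and every payment token is a pass. Under $\pi_{\mathsf{ref}}$, its probability is at most $2^{-n}$ and at least

$$2^{-n}(1-5n^4H/D)\ge2^{-n-1}.$$

Under $\pi_z$, its probability is at least

$$1-ne^{-2\Lambda}-5n^4He^{-\Lambda+6R}\ge\tfrac12 .$$

All responses in this event have the same sequence of feature vectors and the same likelihood ratio. That ratio is therefore at least $1$, so their reward is at least $V^\star$.

We also need that every fixed response is bad on average. Before halting, each normalizer is at least $e^\Lambda$ for all but at most one $z$, and it is always at least $e^{-R}$. Since $u(z)$ averages to zero, each such token has average log-ratio at most

$$R-\Lambda+2^{-n}(\Lambda+R)\le-0.9\Lambda .$$

There are at least $H/2$ such tokens, and later tokens contribute zero. Thus, for every response $y$,

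$$\mathbb E_{z\sim\mathrm{Unif}(Z)}\,r_z(y)\le V^\star-\frac{0.45}{17}\le V^\star-\frac1{40}. \tag{8}$$

**Step 5: indistinguishability.** For tame $y$, let $\bar r(y)$ be the common reward given by (7). Put $\bar r(y)=0$ otherwise. Draw $z$ uniformly, and run the learner twice with the same randomness, once with feedback $r_z$ and once with feedback $\bar r$.

The second run is independent of $z$. By Step 3 and (7), over $T\le2^n/(800n)$ generations the two runs differ with probability at most

$$T(3n+2)2^{-n}\le\tfrac1{200}.$$

By (8), the output of the second run has expected $r_z$-reward at most $V^\star-1/40$. The true output therefore has expected reward at most $V^\star-1/50$ on average over $z$, and hence for some $z$. Since $\mathbb E_{\pi^\star}[r_z]=V^\star+\beta\,\mathsf{KL}(\pi^\star\Vert\pi_{\mathsf{ref}})\ge V^\star$, part 3 follows. ∎

### C.1 Proof of Lemma 1

Let $t_1,\dots,t_N\in(0,1)$ be the Gauss–Legendre nodes on $[0,1]$, with weights $\nu_k$ and Lagrange polynomials $Q_k$. The quadrature rule is exact up to degree $2N-1$, so

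$$\nu_k=\int_0^1Q_k=\int_0^1Q_k^2\le1,\qquad\nu_kt_k=\int_0^1tQ_k(t)^2\,dt .$$

The shifted Legendre polynomial of degree $j$ has squared $L^2$-norm $1/(2j+1)$ and is bounded by $1$ on $[0,1]$. The absolute values of its coefficients sum to $\sum_i\binom ji\binom{j+i}i\le8^j$. Expand any polynomial $Q$ of degree less than $N$ in this basis and apply Cauchy–Schwarz. This shows that $\sup_{[0,1]}|Q|\le N\|Q\|_{L^2}$, and that the absolute values of the coefficients of $Q$ sum to at most $N8^N\|Q\|_{L^2}$.

Since $Q_k(t_k)=1$, we get $\nu_k\ge1/N^2$. Moreover, $t_k$ is the mean of the density $Q_k^2/\nu_k$, which is bounded by $N^2$. Hence $t_k\ge1/(2N^2)$.

Put $\delta=N/(e^{2\lambda}-1)\le e^{-R}$ and $\mu_m=\psi(m)/(m+\delta)$. Then $|\mu_m-1/m|\le2e^{-R}$. Let $\mathcal L$ be the linear functional on polynomials of degree less than $N$ with $\mathcal L(t^{m-1})=\mu_m$, and set $w_k=\mathcal L(Q_k)$. Lagrange interpolation and the coefficient bound give

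$$\sum_kw_kt_k^{m-1}=\mu_m\quad(1\le m\le N),\qquad|w_k-\nu_k|\le2e^{-R}N8^N\le\frac1{2N^2}.$$

Thus $w_k\in[1/(2N^2),2]$. Define $\kappa_k$ and $b_k\ge0$ by

$$\kappa_k=-\tfrac12\ln t_k,\qquad\cosh b_k=(2N^2)^{N/2}\,w_k\,t_k^{N/2-1}.$$

The last expression lies in $[1,\,2(2N^2)^{N/2}]$. So $b_k$ is well defined, and for large $n$ we have $b_k\le R$ and $0\le\kappa_k\le R/n$.

Take the vectors $-\lambda\ell_i+\kappa_kS\pm b_k\ell_i$ for all $i$, all $k$ and both signs. Let $m=m(z)\ge1$. Then $S(z)=N-2m$, and

$$\sum_ue^{u(z)}=\big(me^\lambda+(N-m)e^{-\lambda}\big)\sum_k2\cosh(b_k)\,t_k^{m-N/2}.$$

The first factor equals $2\sinh(\lambda)(m+\delta)$, and the second equals $2(2N^2)^{N/2}\mu_m$. Their product is $\Gamma_{\lambda,N}\,\psi(m)$. ∎
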